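\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\begin{center}
{\LARGE\bfseries Doing Harm by Playing Safe: Limits of Revenue--Welfare Alignment in Wasserstein-Robust Product Line Design\par}
\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\par\smallskip

\textbf{Problem definition.}
A firm chooses a line of fixed-price products to maximize worst-case revenue over an $\ell_1$-Wasserstein ball of utility distributions. \citet{liu2026} show that any line with positive worst-case revenue leaves buyers a surplus above the radius. They also show that, under the unconstrained multinomial logit (MNL) model, the surplus of the optimal line is nondecreasing in the radius. We ask how far this alignment extends.

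\textbf{Methodology/results.}
We prove a dichotomy for i.i.d.\ additive shocks with a finite mean and a positive, bounded, continuous density whose right tail is log-concave. Either the shocks are Gumbel, or every finite ordinal pattern of buyers' welfare occurs along increasing radii in some unconstrained instance. Monotone welfare therefore characterizes MNL within this class. With normal shocks, five products suffice for a small radius to remove all but an arbitrarily small fraction of buyers' welfare. With an empirical nominal distribution, any finite list of welfare levels that exceed their radii is attained exactly by the optimal lines of some instance.

\textbf{Managerial implications.}
For general preferences, the known welfare floor cannot be improved. Outside MNL, a firm should check whether a more robust line serves buyers better. There are probit markets and radii at which robust design lowers both out-of-sample revenue and out-of-sample welfare, with probability tending to one as the sample grows.

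\smallskip
{\small\noindent\textbf{Keywords:} Product Line Design, Distributionally Robust Optimization, Buyers' Welfare, Comparative Statics.\par}

\section{Introduction}

A firm that distrusts its estimate of customer preferences may choose its product line against the worst nearby utility distribution. \citet{liu2026} study this distributionally robust optimization (DRO) problem with a Wasserstein ball and find that buyers' welfare appears in the dual objective. Customers with a large surplus are costly for the adversary to drive away, so a cautious firm has a reason to leave them one.

Two formal results support this ``doing well by doing good'' mechanism. The first is a floor, valid for every random utility model: below a critical radius, the welfare of an optimal line is at least the radius. The second is a comparative static for the unconstrained MNL model: the optimal line expands with the radius, and welfare rises with it. Their conjoint study finds the same tendency under an empirical nominal distribution.

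A rising floor need not produce rising welfare. Still, one might expect the MNL result to hold for its close relatives, such as independent probit, or at least for small perturbations of the Gumbel law. One might also expect some weak monotonicity to survive in general. We show that both expectations are false, even when every subset of products is feasible.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{A dichotomy for independent shocks.}
Consider i.i.d.\ additive shocks with a finite mean and a positive, bounded, continuous density that is log-concave on a right half-line. For every such law other than Gumbel, the welfare of the optimal line can follow any prescribed finite ranking as the radius increases (Theorem~\ref{thm:ordinal}). It can, for example, fall as many times in succession as we wish. This holds however close the law is to Gumbel. The radii and welfare differences in the construction may be small.

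\item \textbf{An almost total welfare loss under probit.}
With standard normal shocks and five products, the nominal optimum can deliver arbitrarily large welfare while the robust optimum at a small radius delivers less than $3$ (Theorem~\ref{thm:probit}). The robust line also earns less nominal revenue. Both losses persist when the lines are chosen from a large sample (Corollary~\ref{cor:sample}).

\item \textbf{An exact description of empirical welfare paths.}
Fix finitely many positive radii. A list of welfare levels is produced by optimal lines with positive robust revenue, in some empirical instance, if and only if each level exceeds its radius (Theorem~\ref{thm:empirical}). The floor is thus the only restriction.
\end{itemize}

\subsection{Related Literature}

In several unconstrained models, more uncertainty leads to a larger assortment. \citet{rt2012} prove this for uncertain MNL parameters, \citet{desir2024} for the Markov chain model, and \citet{jin2025} for a Kullback--Leibler ball around MNL. \citet{lu2026} study how to learn Kullback--Leibler-robust MNL assortments from data. \citet{liu2023} connect Wasserstein robustness to buyers' welfare in single-product share-of-choice design.

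The closest work is \citet{liu2026}, whose model and dual formula we use. Their appendix shows that a cardinality constraint can destroy nestedness in the box-robust MNL and Markov chain models. Our results go further in three ways. They concern welfare in the Wasserstein model itself. They need no constraint. They also cover every non-Gumbel law in a broad class, and so give a converse to the MNL result. They do not contradict the floor or the MNL result.

Our characterization is in the tradition of \citet{yellott1977}, who shows that only Gumbel shocks generate Luce's choice axiom. Failure of that axiom does not by itself determine how welfare responds to robustness. Neither does the failure of revenue-ordered optimality, which is known for negative exponential shocks \citep{alptekinoglu2016}.

We borrow three ideas. Our small-radius expansion parallels the mean--standard deviation expansions for divergence balls \citep{lam2016,gotoh2018}. Our scaling of maxima is the von Mises normalization of extreme value theory \citep{resnick1987}, taken along a subsequence found by a growth argument of Borel type. Finally, encoding a subset-sum condition in the peak of a revenue function is a familiar device in hardness proofs for assortment problems \citep{rstt2014}.

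\subsection{Organization}

Section~\ref{sec:model} sets out the model and the results we use. Section~\ref{sec:iid} treats independent shocks, including probit. Section~\ref{sec:emp} treats empirical nominal distributions, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

\section{The Robust Model}\label{sec:model}

A finite catalog $\mathcal A$ has fixed prices $r_i>0$. The outside option has index $0$ and price $r_0=0$. For a line $\cS\subseteq\mathcal A$, write $\bar\cS=\cS\cup\{0\}$. An instance is \emph{unconstrained} if every line is feasible.

A customer has a utility vector $\boldsymbol U$ with nominal distribution $Q$ and finite mean. She picks a utility-maximizing alternative in $\bar\cS$, with ties going to the lowest price. Let $q_i(\cS)$ be the probability that she picks $i$. Nominal revenue and buyers' welfare are
\[
R(\cS)=\sum_{i\in\cS}r_iq_i(\cS),
\qquad
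W(\cS)=\E\Big[\max_{i\in\bar\cS}U_i\Big]-\E[U_0].
\]
We always measure welfare under $Q$ and net of the outside option.

The robust revenue $R_\epsilon(\cS)$ is the infimum of expected revenue over all utility distributions within type-1 Wasserstein distance $\epsilon$ of $Q$, with ground norm $\ell_1$. A line is \emph{optimal at $\epsilon$} if it maximizes $R_\epsilon$, and \emph{nominally optimal} if it maximizes $R$. Clearly $R_\epsilon\le R$.

Proposition~1 of \citet{liu2026} states that, for $\epsilon>0$,
\begin{equation}\label{eq:dual}
R_\epsilon(\cS)=\max_{\lambda\ge0}\big\{\E[\phi_{\cS,\lambda}(\boldsymbol U)]-\lambda\epsilon\big\},
\qquad
\phi_{\cS,\lambda}(\boldsymbol U)=\min_{i\in\bar\cS}\Big\{r_i+\lambda\Big(\max_{j\in\bar\cS}U_j-U_i\Big)\Big\}.
\end{equation}
Taking $i=0$ in the minimum gives the floor behind their Corollary~1:
\begin{equation}\label{eq:floor}
R_\epsilon(\cS)>0\quad\Longrightarrow\quad W(\cS)>\epsilon.
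\end{equation}
Their Propositions~2 and~3 state that, in an unconstrained MNL instance, optimal lines can be selected for all $\epsilon>0$ so that they weakly increase under inclusion. Welfare is nondecreasing along this selection.

\section{The DRO Model with Independent Shocks}\label{sec:iid}

In this section $U_i=\mu_i+\xi_i$ for $i\in\mathcal A\cup\{0\}$. The shocks $\xi_i$ are i.i.d.\ with distribution function $F$, survival function $\bar F=1-F$, and density $f$. We call $\mu_i$ the \emph{location} of alternative $i$ and write $F_i$, $\bar F_i$, and $f_i$ for the translates by $\mu_i$. Given $F$, an instance consists of a catalog, its prices, and the locations.

\begin{definition}[Admissible law]
The law $F$ is \emph{admissible} if it has a finite mean and a positive, bounded, continuous density on $\mathbb R$ that is log-concave on some half-line $[x_0,\infty)$.
\end{definition}

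Every positive log-concave density is admissible, including the normal, logistic, Laplace, and Gumbel densities. So is any positive continuous density that agrees with one of these outside a bounded interval. We call $F$ \emph{Gumbel} if $F(x)=\exp(-ce^{-\theta x})$ for some $c,\theta>0$. After rescaling utilities and the radius, this is the MNL model.

We use the following \emph{top-price rule} repeatedly: in an unconstrained instance, every nominally optimal line contains all products that carry the highest price. Indeed, adding such a product lowers no customer's payment, and with positive probability it attracts a customer who would not have bought.

\subsection{Robust Revenue at a Small Radius}

For distinct $i,j\in\bar\cS$, define
\[
\pi_{ij}(\cS)=\int f_if_j\prod_{l\in\bar\cS\setminus\{i,j\}}F_l\,dx>0,
\qquad
\sigma(\cS)^2=\sum_{\{i,j\}\subseteq\bar\cS}\pi_{ij}(\cS)(r_i-r_j)^2.
\]
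The weight $\pi_{ij}$ is the density of customers who are indifferent between $i$ and $j$ as their first choice. We call $\sigma(\cS)\ge0$ the \emph{fragility} of the line.

\begin{lemma}[Small-radius expansion]\label{lem:small}
Fix an admissible law, the locations, and a nonempty line $\cS$. As $\epsilon\downarrow0$,
\[
R_\epsilon(\cS)=R(\cS)-\sqrt{2\epsilon}\,\sigma(\cS)+o(\sqrt\epsilon),
\]
uniformly for prices in compact subsets of $(0,\infty)^{\mathcal A}$.
\end{lemma}

Among lines with nearly equal revenue, a growing radius therefore moves the firm toward lower fragility. To control the welfare path, we need many nominally optimal lines whose welfare can be reordered without reordering their fragility.

\subsection{Optimal Lines That Tie in Revenue and Welfare}

We build these lines on a common background of $k$ identical \emph{small} alternatives and one \emph{large} alternative, which competes with the best of the small ones. Let $h=f/\bar F$ be the hazard rate. For an admissible law, $h$ is eventually nondecreasing, so it has a limit $\theta\in(0,\infty]$ at $+\infty$. For $k\ge2$, define $b_k$, $\theta_k$, and $x_k(z)$ by
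\[
\bar F(b_k)=1/k,\qquad \theta_k=h(b_k),\qquad x_k(z)=b_k+z/\theta_k.
\]

\begin{lemma}[Scaling along a subsequence]\label{lem:scale}
For every admissible law, there is a sequence of integers $k\to\infty$ along which
\[
k\bar F(x_k(z))\to e^{-z}
\qquad\text{and}\qquad
kf(x_k(z))/\theta_k\to e^{-z},
\]
locally uniformly in $z$. In particular, $F(x_k(z))^k\to\exp(-e^{-z})$.
\end{lemma}

The small alternatives thus behave like an MNL market in the limit, while the large one retains the original law. The next lemma detects the difference. For $y\in\mathbb R$ and integers $n\ge1$, put
\[
I_n=\int \exp(-e^{-z})\,e^{-nz}f(z/\theta-y)\,dz,
\qquad
J_n=\int \exp(-e^{-z})\,e^{-nz}F(z/\theta-y)\,dz,
\]
with $z/\infty=0$. These numbers are positive and finite.

\begin{lemma}[Curvature]\label{lem:curv}
If $F$ is admissible and not Gumbel, then
\[
\kappa:=\frac{I_2}{I_1}-\frac{J_3}{J_2}\ne0
\]
for some $y\in\mathbb R$.
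\end{lemma}

To interpret $\kappa$, add a few more small products to the market. Under MNL, the shares of the large alternative and of a small one fall in the same proportion. When $\kappa\ne0$, they fall with different curvature. We choose prices that cancel the two first-order effects, and we assign the role of outside option so that the remaining effect is concave. Revenue then peaks when the added products reach a target total size. Many disjoint sets can meet that target.

\begin{proposition}[Tied optimal lines]\label{prop:ties}
Let $F$ be admissible and not Gumbel, and let $m\ge2$. There is an unconstrained instance with disjoint sets of products $\cC,\cB_1,\dots,\cB_m$ such that:
\begin{enumerate}
\item[(i)] the nominally optimal lines are exactly $\cC\cup\cB_1,\dots,\cC\cup\cB_m$;
\item[(ii)] these $m$ lines have the same welfare;
\item[(iii)] each block $\cB_l$ has at least two products, all at the same location.
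\end{enumerate}
\end{proposition}

\subsection{A Dichotomy for Buyers' Welfare}

Each line in Proposition~\ref{prop:ties} has its own block. Spreading the prices within a block changes that line's fragility and leaves its revenue and welfare fixed. Moving the block's location changes its welfare. These two controls give the main result.

\begin{theorem}[Every ordinal welfare path occurs]\label{thm:ordinal}
Let $F$ be admissible and not Gumbel, and let $w_1,\dots,w_m$ be distinct real numbers, with $m\ge2$. There are an unconstrained instance with i.i.d.\ shocks from $F$ and radii $0<\epsilon_1<\dots<\epsilon_m$ such that:
\begin{enumerate}
\item[(i)] at each $\epsilon_l$ there is a unique optimal line $\cS_l$, and its robust revenue is positive;
\item[(ii)] $\cS_1$ is the unique nominally optimal line, and $R(\cS_1)>\dots>R(\cS_m)$;
\item[(iii)] $W(\cS_l)<W(\cS_n)$ if and only if $w_l<w_n$.
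\end{enumerate}
\end{theorem}

Because the optimal lines are unique, no tie-breaking rule can remove the pattern. Call $F$ \emph{aligned} if, in every unconstrained instance with i.i.d.\ shocks from $F$, optimal lines can be selected for all $\epsilon>0$ with welfare nondecreasing in $\epsilon$.

\begin{corollary}[Characterization of MNL]\label{cor:char}
An admissible law is aligned if and only if it is Gumbel.
\end{corollary}

\subsection{The DRO Model with a Probit Nominal Distribution}

Theorem~\ref{thm:ordinal} controls the direction of each welfare change but not its size. For normal shocks, the loss can be almost total.

\begin{theorem}[Welfare collapse under probit]\label{thm:probit}
Let the shocks be i.i.d.\ standard normal. For every $M\ge3$, there are an unconstrained instance with five products and a radius $\epsilon>0$ such that the nominally optimal line $\cS_0$ and the optimal line $\cS_\epsilon$ at $\epsilon$ are unique, and
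\[
W(\cS_0)\ge M,\qquad W(\cS_\epsilon)<3,\qquad 0<R_\epsilon(\cS_\epsilon)\le R(\cS_\epsilon)<R(\cS_0).
\]
\end{theorem}

In this example the firm is nearly indifferent between one outstanding product and two mediocre ones. Both candidate lines also carry a very expensive product that is rarely bought. It sells mainly when all rival shocks are far in the left tail. For normal shocks, the probability of this event depends more on the number of rivals than on their quality. The two mediocre products therefore suppress the fragile sales better than the outstanding one does, and the robust firm prefers them.

The same reversal appears when the firm works from data.

\begin{corollary}[Out-of-sample losses]\label{cor:sample}
Take an instance and radius $\epsilon$ from Theorem~\ref{thm:probit}, or from Theorem~\ref{thm:ordinal} with $m=2$, $w_1>w_2$, and $\epsilon=\epsilon_2$. Solve the nominal problem and the robust problem at $\epsilon$ using the empirical distribution of $N$ independent draws from $Q$. With probability tending to one as $N\to\infty$, the robust line has strictly lower revenue and strictly lower welfare under $Q$ than the nominal line.
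\end{corollary}

\section{The DRO Model with an Empirical Nominal Distribution}\label{sec:emp}

We now let $Q$ be uniform on finitely many utility vectors. This is the first-choice model [DRO-FC] of \citet{liu2026}. Here both the radii and the welfare levels can be prescribed.

\begin{theorem}[The floor is the only restriction]\label{thm:empirical}
Let $0<\epsilon_1<\dots<\epsilon_m$ and $w_1,\dots,w_m\in\mathbb R$. The following are equivalent.
\begin{enumerate}
\item[(i)] $w_l>\epsilon_l$ for every $l$.
\item[(ii)] There is an unconstrained empirical instance in which, for every $l$, each optimal line at $\epsilon_l$ has positive robust revenue and welfare exactly $w_l$.
\end{enumerate}
When (i) holds, $2m$ products and $m+2$ customers suffice. The same instance works under any cardinality limit $p\ge2$.
\end{theorem}

Welfare can thus lie just above the floor at one radius, be arbitrarily large at the next, and return to just above the floor at a third. The construction separates the products that earn revenue from those that create surplus. The radius selects a premium product. That product can be sold with only one of several bargain products without being cannibalized, and this bargain product supplies the prescribed surplus.

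\section{Conclusion}\label{sec:con}

Among admissible i.i.d.\ shock laws, buyers' welfare is always nondecreasing in the Wasserstein radius only for MNL. Every other law in the class permits every finite ordinal pattern, and probit permits an almost total loss. For empirical nominal distributions, the floor of \citet{liu2026} is the only restriction on welfare at finitely many radii with positive robust revenue.

These are worst-case results, and they do not say how often reversals occur in fitted models. Theorems~\ref{thm:ordinal} and~\ref{thm:probit} use small radii and lines with nearly equal revenue. Theorem~\ref{thm:ordinal} may need a large catalog, while Theorems~\ref{thm:probit} and~\ref{thm:empirical} use widely dispersed prices. We leave two questions open. The first is whether the dichotomy extends to shocks with heavy right tails or bounded support. The second is how much welfare can be lost under probit when price ratios are bounded.

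\appendix
\section*{Appendix}
\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:small}}

Let $\Psi(\boldsymbol\mu)=\E\max_{i\in\bar\cS}(\mu_i+\xi_i)$. This function is convex, and $\partial_i\Psi=q_i(\cS)$ \citep{mcfadden1981}. We have
\[
q_i(\cS)=\int f(x)\prod_{j\in\bar\cS\setminus\{i\}}F(x+\mu_i-\mu_j)\,dx.
\]
Since $f$ is bounded and continuous, dominated convergence shows that $q_i$ is continuously differentiable. Its derivatives are $\partial_jq_i=-\pi_{ij}$ for $j\ne i$ and $\partial_iq_i=\sum_{j\ne i}\pi_{ij}$. Hence $\boldsymbol r^\top\nabla^2\Psi\,\boldsymbol r=\sigma^2$, where we suppress the argument $\cS$.

For $t>0$, put
\[
D(t)=R-\frac{\Psi(\boldsymbol\mu)-\Psi(\boldsymbol\mu-t\boldsymbol r)}{t}.
\]
The fraction equals $\E[\phi_{\cS,1/t}]$, so \eqref{eq:dual} gives
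\[
R-R_\epsilon=\inf_{t>0}\{D(t)+\epsilon/t\}.
\]
Convexity of $\Psi$ makes $D$ nondecreasing. On a compact set of positive prices, $\sigma$ is bounded and bounded away from zero. Fix $\eta\in(0,1)$. By Taylor's theorem, there is $t_0>0$, uniform over that set, with
\[
(1-\eta)\,t\sigma^2/2\le D(t)\le(1+\eta)\,t\sigma^2/2\qquad(0<t\le t_0).
\]
For $t>t_0$ we have $D(t)\ge(1-\eta)t_0\sigma^2/2$, so these $t$ do not affect the infimum when $\epsilon$ is small. The infimum then lies between $\sqrt{2\epsilon(1-\eta)}\,\sigma$ and $\sqrt{2\epsilon(1+\eta)}\,\sigma$. Since $\eta$ is arbitrary, the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:scale}}

We first record the tail properties of an admissible law. For $t\ge0$, the ratio $f(x+t)/f(x)$ is nonincreasing in $x\ge x_0$. Its integral over $t\ge0$ is $1/h(x)$. Hence $h$ is nondecreasing, and $\bar F$ is log-concave, on $[x_0,\infty)$. Being integrable and log-concave there, $f$ is eventually nonincreasing. Thus $F$ is eventually concave, and therefore eventually log-concave.

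The function $u=-\log\bar F$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$ with $u'=h$. Let $g=h\circ u^{-1}$. Then $g$ is eventually nondecreasing and $\theta_k=g(\log k)$. Because $1/g$ is the derivative of $u^{-1}$,
\[
\int_1^\infty \frac{ds}{g(s)}=\infty.
\]
Fix an integer $n\ge1$. If $g(s+2n+1)>(1+1/n)g(s)$ held for all large $s$, then $g$ would grow exponentially and this integral would converge. So there are arbitrarily large $s$ with $g(s+2n+1)\le(1+1/n)g(s)$. For such an $s$, choose an integer $k$ with $\log k\in[s+n,s+n+1]$. On $[\log k-n,\log k+n]$, the ratio $g/\theta_k$ then lies between $(1+1/n)^{-1}$ and $1+1/n$.

The function $z\mapsto u(x_k(z))-\log k$ vanishes at zero and has derivative $h(x_k(z))/\theta_k$. This derivative obeys the same two bounds as long as the function stays in $[-n,n]$, and hence for all $|z|\le n/2$. Letting $n\to\infty$ gives a sequence of integers $k$ along which
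\[
u(x_k(z))-\log k\to z,\qquad h(x_k(z))/\theta_k\to1,
\]
locally uniformly. Since $\bar F=e^{-u}$ and $f=h\bar F$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:curv}}

If $\theta=\infty$, then $I_n=(n-1)!\,f(-y)$ and $J_n=(n-1)!\,F(-y)$. Hence $\kappa=1-2=-1$.

Suppose that $\theta<\infty$. For $s>0$, define
\[
K_n(s)=\int \exp(-se^{-\theta x})\,e^{-n\theta x}f(x)\,dx,
\qquad
L_n(s)=\int \exp(-se^{-\theta x})\,e^{-n\theta x}F(x)\,dx,
\]
with $n\ge0$ for $K_n$ and $n\ge1$ for $L_n$. These functions are finite and vanish as $s\to\infty$. They satisfy $K_n'=-K_{n+1}$ and $L_n'=-L_{n+1}$. The substitution $x=z/\theta-y$, with $s=e^{-\theta y}$, gives $I_n=\theta s^nK_n(s)$ and $J_n=\theta s^nL_n(s)$. Therefore
\[
\kappa=s\left(\frac{K_2}{K_1}-\frac{L_3}{L_2}\right)=s\,\frac{d}{ds}\log\frac{L_2}{K_1}.
\]
If $\kappa=0$ for every $y$, then $L_2=cK_1$ for a constant $c>0$. Integrating from $s$ to $\infty$ gives $L_1=cK_0$. Integration by parts gives $K_0=1-\theta sL_1$. Together these yield
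\[
\E\big[\exp(-se^{-\theta\xi})\big]=K_0(s)=\frac{1}{1+c\theta s}\qquad(s>0).
\]
By uniqueness of Laplace transforms, $e^{-\theta\xi}$ is exponential with mean $c\theta$. Thus $F(x)=\exp(-e^{-\theta x}/(c\theta))$, which is Gumbel. \qed

\subsection{Proof of Proposition~\ref{prop:ties}}

Fix $y$ with $\kappa\ne0$. All limits are taken along the sequence in Lemma~\ref{lem:scale}, with $m$ fixed.

The background consists of $k$ small alternatives at location $0$ and one large alternative at location $b_k+y$. Step~4 will designate one of them as the outside option. Write $F_*$ and $f_*$ for the distribution function and density of the large alternative's utility. The best background utility has distribution function $G=F^kF_*$.

Let $p_1,\dots,p_m$ be distinct primes. Block $\cB_l$ consists of $p_l$ further products, which we call \emph{optional}.

\emph{Step 1: Four limits.}
Suppose that each optional product $j$ has a location, depending on $k$, with $\exp(\theta_k\mu_j)\to v_j\in(0,\infty)$. For a set $\cD$ of optional products, write $\bar F_\cD=\prod_{j\in\cD}\bar F_j$ and $v_\cD=\prod_{j\in\cD}v_j$. We claim that, for $n=|\cD|\ge1$ and $j\in\cD$,
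\begin{align}
\theta_kk^n\int G\,\bar F_\cD\,dx&\to v_\cD J_n,\label{eq:La}\\
\theta_kk^n\int F^kf_*\,\bar F_\cD\,dx&\to v_\cD I_n,\label{eq:Lb}\\
k^{n+1}\int F^{k-1}fF_*\,\bar F_\cD\,dx&\to v_\cD J_{n+1},\label{eq:Lc}\\
k^n\int G\,f_j\,\bar F_{\cD\setminus\{j\}}\,dx&\to v_\cD J_n.\label{eq:Ld}
\end{align}
Substitute $x=x_k(z)$, so that $dx=dz/\theta_k$. By Lemma~\ref{lem:scale}, both $k\bar F_j$ and $kf_j/\theta_k$ converge locally uniformly to $v_je^{-z}$. Since $\theta_k\to\theta$, the uniformly bounded factors $F_*$ and $f_*$ converge to $F(z/\theta-y)$ and $f(z/\theta-y)$. This identifies the limit of each integrand, and it remains to justify passing to the limit.

The optional locations are bounded because $\theta>0$. By the tail properties in the proof of Lemma~\ref{lem:scale}, there is a fixed $x_1$ beyond which $F$, $f$, and all $\bar F_j$ and $f_j$ are log-concave. The finite mean gives $\int_{-\infty}^{x_1}F<\infty$, so the region $x<x_1$ contributes $O(F(x_1)^k)$ to each integral. This remains negligible after scaling, since $\theta_k=kf(b_k)=O(k)$.

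On the region $x\ge x_1$, remove the bounded factor $F_*$ or $f_*$ from the scaled integrand. What remains is a log-concave function $\psi_k(z)$ on a half-line whose left endpoint tends to $-\infty$. It converges locally uniformly to $\psi(z)=v_\cD\exp(-e^{-z})e^{-n'z}$, where $n'$ is $n$ or $n+1$. Choose $Z>0$ with $\psi(\pm Z)<\psi(0)/e$. For large $k$, log-concavity gives
\[
\psi_k(z)\le\psi_k(0)\,e^{-|z|/Z}\qquad(|z|\ge Z).
\]
Dominated convergence now proves \eqref{eq:La}--\eqref{eq:Ld}.

\emph{Step 2: Equal welfare.}
Adding a set $\cB$ of optional products to the background raises the expected maximum utility by
\begin{equation}\label{eq:gain}
\int G\Big(1-\prod_{j\in\cB}(1-\bar F_j)\Big)dx
=\frac{J_1\sum_{j\in\cB}v_j+o(1)}{k\theta_k},
\end{equation}
where we expanded the product and used \eqref{eq:La}. Give all products in $\cB_l$ a common location. The gain from adding $\cB_l$ is continuous and strictly increasing in that location, with range $(0,\infty)$. Choose the location so that the gain is exactly $J_1/(k\theta_k)$. All blocks then give the same welfare.

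Compare this location with $(\log v)/\theta_k$ for a fixed $v>0$. By \eqref{eq:gain} and monotonicity, it is eventually larger if $v<1/p_l$ and eventually smaller if $v>1/p_l$. Hence Step~1 applies to the chosen locations, with $v_j=1/p_l$ for $j\in\cB_l$.

\emph{Step 3: An objective maximized exactly by the blocks.}
Suppose that the whole background and a set $\cB$ of optional products are available. Let $q_*(\cB)$, $q_\circ(\cB)$, and $q_j(\cB)$ be the shares of the large alternative, of any one small alternative, and of $j\in\cB$. Put
\[
\alpha=\theta_k/I_1,\qquad \beta=k/J_2,\qquad \chi=-\operatorname{sign}\kappa.
\]
For numbers $\delta_j$ to be chosen, define
\[
H(\cB)=\chi\big(\alpha q_*(\cB)-\beta q_\circ(\cB)\big)+\sum_{j\in\cB}\delta_jq_j(\cB).
\]
Expanding the factors $1-\bar F_j$ in the share integrals gives $H(\cB)-H(\emptyset)=\sum_{\emptyset\ne\cD\subseteq\cB}c_\cD$, where
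\[
(-1)^{|\cD|}c_\cD
=\chi\alpha\int F^kf_*\bar F_\cD
-\chi\beta\int F^{k-1}fF_*\bar F_\cD
-\sum_{j\in\cD}\delta_j\int Gf_j\bar F_{\cD\setminus\{j\}}.
\]
For $\cD=\{j\}$, the leading terms from \eqref{eq:Lb} and \eqref{eq:Lc} cancel. With \eqref{eq:Ld}, we obtain
\[
kc_{\{j\}}=o(1)+\delta_j\big(v_jJ_1+o(1)\big),
\]
where neither error term depends on the $\delta$'s. We can therefore choose $\delta_j=o(1)$ so that, exactly,
\[
k^2c_{\{j\}}=|\kappa|\,(v_j-v_j^2/2).
\]
With this choice, \eqref{eq:Lb}--\eqref{eq:Ld} give $k^2c_{\{i,j\}}\to\chi\kappa v_iv_j=-|\kappa|v_iv_j$ for $i\ne j$. They also give $k^2c_\cD\to0$ for $|\cD|\ge3$. Writing $V(\cB)=\sum_{j\in\cB}v_j$, we conclude that
\begin{equation}\label{eq:quad}
k^2\big(H(\cB)-H(\emptyset)\big)\to\frac{|\kappa|}{2}\Big(1-\big(V(\cB)-1\big)^2\Big).
\end{equation}

The limit is largest exactly when $V(\cB)=1$. If $\cB$ has $n_l$ products from block $l$, this condition reads $\sum_ln_l/p_l=1$. Clearing denominators shows that $p_l$ divides $n_l$ for every $l$. Hence $\cB$ is a single complete block.

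To make the tie exact, add a common amount to the $\delta_j$ of each block $\cB_l$ so that $H(\cB_l)-H(\emptyset)=|\kappa|/(2k^2)$. The required change in $H(\cB_l)$ is $o(k^{-2})$. By \eqref{eq:Ld}, the block's total share is $(J_1+o(1))/k$, so the added amount is $o(1/k)$. Every optional product has share $O(1/k)$ in every $\cB$, so \eqref{eq:quad} remains valid. There is a fixed finite number of sets $\cB$. Thus, for large $k$, the maximizers of $H$ are exactly $\cB_1,\dots,\cB_m$.

\emph{Step 4: Prices.}
One background alternative becomes the outside option. The others form $\cC$ and receive a common price $P$. Optional product $j$ receives price $c+\delta_j$. Recall that the optional products have total share $1-q_*-kq_\circ$.

If $\chi=1$, let a small alternative be the outside option. Set $c=\beta+(k-1)\alpha$ and $P=c+\alpha$. Then
\[
R(\cC\cup\cB)=P\big(q_*+(k-1)q_\circ\big)+c(1-q_*-kq_\circ)+\sum_{j\in\cB}\delta_jq_j=c+H(\cB).
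\]
If $\chi=-1$, let the large alternative be the outside option. Set $c=\alpha$ and $P=c+1/J_2$. Then
\[
R(\cC\cup\cB)=Pkq_\circ+c(1-q_*-kq_\circ)+\sum_{j\in\cB}\delta_jq_j=c+H(\cB).
\]
In both cases $c$ and $P-c$ are bounded away from zero, while $\delta_j\to0$. For large $k$, therefore, all optional prices lie in $(0,P)$. By the top-price rule, every nominally optimal line contains $\cC$. Step~3 now gives (i), and Step~2 gives (ii) and (iii). \qed

\subsection{Proof of Theorem~\ref{thm:ordinal}}

Start from the instance in Proposition~\ref{prop:ties} and write $\cS_l=\cC\cup\cB_l$. Let $R^*>0$ and $W^*$ be the common revenue and welfare of these lines. By continuity, there are $\gamma>0$ and a neighborhood of the prices and locations in which every other line has nominal revenue at most $R^*-\gamma$. We make three successive perturbations inside this neighborhood, keeping all prices positive. A change to block $\cB_l$ has no effect on $\cS_n$ for $n\ne l$.

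\emph{Distinct fragilities.}
In each block $\cB_l$, choose two products $i$ and $j$. Add $\eta_l$ to $r_i$ and subtract $\eta_l$ from $r_j$. The two products have equal shares, so $R(\cS_l)$ is unchanged. So is $W(\cS_l)$. The quantity $\sigma(\cS_l)^2$ is a quadratic polynomial in $\eta_l$ with leading coefficient at least $4\pi_{ij}(\cS_l)>0$. We can therefore choose arbitrarily small $\eta_l$ that make the fragilities distinct. Relabel the blocks so that $\sigma(\cS_1)>\dots>\sigma(\cS_m)$.

\emph{Prescribed welfare ranking.}
Welfare $W(\cS_l)$ is continuous and strictly increasing in the common location of $\cB_l$. For small $\eta>0$, move this location so that $W(\cS_l)=W^*+\eta w_l$. Then shift all prices in $\cB_l$ by a common amount to restore $R(\cS_l)=R^*$. This is possible because the block has a positive share. Both changes vanish as $\eta\to0$, so the order of the fragilities survives for small $\eta$. Fix such an $\eta$, and denote the resulting fragilities by $\sigma_1>\dots>\sigma_m>0$. The locations are now final, and (iii) holds.

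\emph{Order of visits.}
For small $\tau>0$, lower the prices in each block by a common amount so that
\[
R(\cS_l)=R^*-\tau/\sigma_l.
\]
This gives (ii). Set $\epsilon_l=\tau^2/(2\sigma_l^4)$, which is strictly increasing in $l$. The prices have changed by $O(\tau)$, so Lemma~\ref{lem:small} gives
\[
R_{\epsilon_l}(\cS_n)=R^*-\tau\left(\frac1{\sigma_n}+\frac{\sigma_n}{\sigma_l^2}\right)+o(\tau).
\]
The function $x\mapsto1/x+x/\sigma_l^2$ has its unique minimum over $x>0$ at $x=\sigma_l$. Every line outside $\{\cS_1,\dots,\cS_m\}$ has robust revenue at most $R^*-\gamma$. Hence, for small $\tau$, the line $\cS_l$ is the unique optimum at $\epsilon_l$ and has positive robust revenue. This proves (i). \qed

\subsection{Proof of Corollary~\ref{cor:char}}

A Gumbel law is aligned by the MNL result quoted in Section~\ref{sec:model}. For any other admissible law, apply Theorem~\ref{thm:ordinal} with $m=2$ and $w_1>w_2$. \qed

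\subsection{Proof of Theorem~\ref{thm:probit}}

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We use the bound $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$. The instance has the form
\[
\begin{array}{c|cccccc}
i&0&1&2&3&4&5\\ \hline
\mu_i&0&1&0&0&b&-L\\
r_i&0&1&c&c&r_4&e^{L^2/5}
\end{array}
\]
We choose $c$ first, then a large $b$, and then a large $L$.

\emph{Step 1: Products 1, 2, and 3.}
Offer product $1$ together with $n\in\{0,1,2\}$ of products $2$ and $3$. The shares of product $1$ and of the outside option are, respectively,
\[
A_n=\int\Phi(x)^{n+1}\varphi(x-1)\,dx,\qquad
Z_n=\int\Phi(x)^n\varphi(x)\Phi(x-1)\,dx.
\]
The revenue is $c+(1-c)A_n-cZ_n$.

Let $\rho=\varphi/\Phi$. Direct differentiation gives
\[
(\log\rho)''(x)=-\big(1-x\rho(x)-\rho(x)^2\big)=-\operatorname{Var}(\xi\mid\xi\le x)<0.
\]
Thus $\rho(x-1)/\rho(x)$ is strictly increasing. The ratio $A_n/Z_n$ is the mean of this function under the density proportional to $\Phi(x)^n\varphi(x)\Phi(x-1)$. Raising $n$ by one reweights that density by the strictly increasing function $\Phi$. Two strictly increasing functions have positive covariance, so $A_0/Z_0<A_1/Z_1<A_2/Z_2$.

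Choose $c\in(0,1)$ with $A_1/Z_1<c/(1-c)<A_2/Z_2$. Revenue is then below $c$ for $n=0,1$ and above $c$ for $n=2$. By the top-price rule, $\cT=\{1,2,3\}$ is the unique nominal optimum among these three products. Its revenue $R^*$ lies in $(c,1)$.

\emph{Step 2: Product 4.}
Choose $r_4$ so that $\cS=\{1,4\}$ also earns $R^*$. As $b\to\infty$, the share of product $4$ in $\cS$ tends to one, so $r_4\to R^*\in(c,1)$.

Consider adding product $2$ to $\{1,4\}$ or to $\{1,3,4\}$. A customer's payment rises only if she switches from the outside option. This requires $U_0>U_4$ and $U_2>U_4$. The expected gain is therefore at most
\[
\Prob(U_0+U_2>2U_4)=\Phi(-2b/\sqrt6)\le e^{-b^2/3}.
\]
The expected loss from customers who leave product $4$ is at least
\[
(r_4-c)\,\Prob\big(U_2>b/2>U_4>b/2-1>\max\{U_0,U_1,U_3\}\big)\ge e^{-b^2/4-O(b)}.
\]
For large $b$, the addition lowers revenue. The same holds with products $2$ and $3$ interchanged. Fix such a $b\ge M$. By the top-price rule and Step~1, $\cS$ and $\cT$ are the only nominal optima among products $1,\dots,4$.

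\emph{Step 3: Product 5.}
Adding product $5$ changes the revenue of any line by at most
\[
r_5\,\Prob(U_5>U_0)\le e^{L^2/5-L^2/4},
\]
which vanishes as $L\to\infty$. Put $\cS^+=\cS\cup\{5\}$ and $\cT^+=\cT\cup\{5\}$. Adjust $r_4$ by $o(1)$ so that $R(\cS^+)=R(\cT^+)$. Product $5$ has the top price, so for large $L$ these are the only nominally optimal lines.

We compare their fragilities. Restricting the integral to $[-L/4,-L/4+1]$ gives
\[
\pi_{05}(\cS^+)=\int\varphi(x+L)\varphi(x)\Phi(x-1)\Phi(x-b)\,dx\ge e^{-3L^2/8-O(L)}.
\]
Hence $\sigma(\cS^+)^2\ge r_5^2\,\pi_{05}(\cS^+)\ge e^{L^2/40-O(L)}\to\infty$.

In $\cT^+$, product $5$ has four rivals, all at nonnegative locations. For $\mu\ge0$, both $\varphi(x-\mu)$ and $\Phi(x-\mu)$ are at most $e^{-x^2/2}$ when $x\le0$, and at most $1$ everywhere. Thus, for $j\in\{0,1,2,3\}$,
\[
\pi_{j5}(\cT^+)\le\int\varphi(x+L)e^{-2x^2}dx+\Phi(-L)
=\frac{e^{-2L^2/5}}{\sqrt5}+\Phi(-L)\le\frac{2}{r_5^2}.
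\]
The four pairs that involve product $5$ contribute at most $2$ each to $\sigma(\cT^+)^2$. The other six pairs contribute at most $1$ each. So $\sigma(\cT^+)^2\le14$. Fix $L$ large enough that $\sigma(\cS^+)>\sigma(\cT^+)$.

\emph{Step 4: Breaking the tie.}
By Lemma~\ref{lem:small}, for a small $\epsilon>0$ the line $\cT^+$ is the unique optimum at $\epsilon$, with positive robust revenue. Fix this $\epsilon$ and raise $r_4$ slightly. Then $\cS^+$ becomes the unique nominal optimum. By \eqref{eq:dual}, each robust revenue changes by at most the price change, so $\cT^+$ remains the unique optimum at $\epsilon$.

Finally, $W(\cS^+)\ge\E[U_4]=b\ge M$. All five alternatives available under $\cT^+$ have location at most $1$, so
\[
W(\cT^+)\le1+\sqrt{2\log5}<3.
\]
Take $\cS_0=\cS^+$ and $\cS_\epsilon=\cT^+$. \qed

\subsection{Proof of Corollary~\ref{cor:sample}}

Let $\bar r=\max_ir_i$ and $\alpha\in(0,1)$. Theorem~1 of \citet{liu2026} states that, with probability at least $1-\alpha$, an empirical robust optimizer falls short of the population robust optimum by at most
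\[
\frac{2\bar r}{\sqrt{2N}}\Big(\sqrt\pi+\sqrt{\log(2^{|\mathcal A|}/\alpha)}\Big).
\]
There are finitely many lines, and the population robust optimizer is unique. Hence the empirical robust optimizer equals it with probability tending to one. The law of large numbers gives the same conclusion for the nominal problem. The strict inequalities in Theorems~\ref{thm:ordinal} and~\ref{thm:probit} complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:empirical}}

Statement (ii) implies (i) by \eqref{eq:floor}. Assume (i). Put $N=m+2$ and $\epsilon_{m+1}=\infty$, and choose numbers $z_l$ with
\[
\epsilon_l<z_l<\min\{w_l,\epsilon_{l+1}\}.
\]
They are strictly increasing. Let $K$ be a large parameter.

\emph{The instance.}
For $l=1,\dots,m$, there is a premium product $l$ with price $r_l=K^{-2l}$ and a bargain product $l'$ with price $\gamma=K^{-2m-2}$. Set
\[
\eta_l=K\gamma/r_l\le1/K,\qquad
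y_l=N(w_l-z_l)-\eta_l-2\sum_{n\ne l}\eta_n.
\]
For large $K$, the numbers $y_l$ are bounded below by a positive constant. The outside option has utility $0$. There are $N$ equally likely customers:
\begin{itemize}
\item the \emph{main customer} has utility $Nz_l$ for each premium product $l$;
\item the \emph{bargain hunter} has utility $y_l$ for each bargain product $l'$;
\item \emph{guard $l$}, for $l=1,\dots,m$, has utility $\eta_l$ for premium product $l$ and $2\eta_l$ for each bargain product $n'$ with $n\ne l$.
\end{itemize}
All other utilities equal $-1$.

Call $\phi_{\cS,\lambda}$ a customer's \emph{contribution}. It is nonnegative. It is at most the price of her favorite available alternative, and at most $\lambda$ times that alternative's utility. If exactly one offered product gives her a positive utility $u$, and its price is $r$, her contribution is $\min\{r,\lambda u\}$.

Fix $l$, and let $H(\cS,\lambda)$ be the sum of all contributions minus $N\lambda\epsilon_l$. By \eqref{eq:dual}, every optimal line $\cS$ at $\epsilon_l$ belongs to a pair $(\cS,\lambda)$ that maximizes $H$. Fix such a pair. We compare it only with lines of at most two products, so the argument also applies under a cardinality limit $p\ge2$.

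\emph{Step 1: The largest premium index in $\cS$ is $l$.}
The line $\{l\}$ with multiplier $r_l/(Nz_l)$ shows that
\[
H(\cS,\lambda)\ge ar_l>0,\qquad a=1-\epsilon_l/z_l.
\]
In particular, the optimal robust revenue is positive. Let $n$ be the largest index of a premium product in $\cS$. If there is none, set $n=0$ and $r_0=z_0=0$. The guards contribute at most $2m\lambda/K$ in total, and the bargain hunter contributes at most $\gamma$. Hence
\begin{equation}\label{eq:H}
ar_l\le\min\{r_n,\lambda Nz_n\}+\gamma-\lambda\,(N\epsilon_l-2m/K).
\end{equation}
If $n<l$, then $z_n<\epsilon_l$, and for large $K$ the right side is at most $\gamma$. If $n>l$, it is at most $r_n+\gamma$. Both bounds are below $ar_l$ for large $K$, so $n=l$. Using each term of the minimum in \eqref{eq:H} in turn, we also obtain
\[
r_l/C\le\lambda\le Cr_l
\]
for a constant $C\ge1$ independent of $K$.

\emph{Step 2: The only bargain product in $\cS$ is $l'$.}
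Compare $\cS$ with $\cT=\{l,l'\}$ at the same $\lambda$, for large $K$. Under $\cT$, the main customer contributes $\min\{r_l,\lambda Nz_l\}$, which is at least her contribution under $\cS$. The bargain hunter contributes $\min\{\gamma,\lambda y_l\}=\gamma$. Guard $l$ contributes $\min\{r_l,\lambda\eta_l\}\ge K\gamma/C$.

Under $\cS$, each guard $n>l$ contributes at most $\gamma$, because premium product $n$ is absent. Each guard $n<l$ contributes at most
\[
2\lambda\eta_n\le2CK\gamma\,r_l/r_n\le2C\gamma/K.
\]

Suppose that $\cS$ contains a bargain product other than $l'$. Then guard $l$ prefers it and contributes at most $\gamma$. The customers other than the main one contribute at most $(m+1)\gamma<K\gamma/C$ in total. So $\cT$ is strictly better, a contradiction.

Suppose instead that $\cS$ contains no bargain product. Then the bargain hunter and the guards $n>l$ contribute zero, and guard $l$ contributes the same amount as under $\cT$. The guards $n<l$ contribute at most $2mC\gamma/K<\gamma$ in total. Since the bargain hunter contributes $\gamma$ under $\cT$, that line is again strictly better. This proves the claim.

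\emph{Step 3: Welfare.}
Under $\cS$, the main customer obtains utility $Nz_l$ and the bargain hunter obtains $y_l$. Guard $l$ obtains $\eta_l$, and every other guard $n$ obtains $2\eta_n$. Therefore
\[
N\,W(\cS)=Nz_l+y_l+\eta_l+2\sum_{n\ne l}\eta_n=Nw_l.
\]
A single sufficiently large $K$ works for all $l$. \qed

\end{document}
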